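\documentclass{article}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle_\Gamma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{A Sum-of-squares Proof of Multi-task Concentration\\
for Bayesian Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the estimation of a vector-valued function in a reproducing kernel
Hilbert space (RKHS) from noisy, adaptively chosen queries. The main theorem of
Chowdhury and Gopalan (2020) bounds the error of kernel ridge regression in this
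setting at all points and all times, and it drives their regret analysis of
multi-task Bayesian optimization. We prove it in two steps of a few lines each.
Expanding a sum of two squares bounds the error in terms of one scalar. That
scalar is, up to normalization, the logarithm of a ratio of two Gaussian
densities, and the ratio is a supermartingale. The proof needs no covariance
operator, no confidence ellipsoid in the RKHS, no matrix inversion or determinant
identity and no limit in the dimension. We also deduce the regret bound for their
algorithm MT-KB.
\end{abstract}

\section{Introduction}

In multi-task Bayesian optimization, each query to an unknown function
$f=(f_1,\ldots,f_n)$ returns noisy values of $n$ related objectives. An optimistic
algorithm needs an error bound for its estimate of $f$ that survives the adaptive
choice of queries. \citet[Theorem 1]{CG20} supply such a bound for general
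multi-task kernels and build their regret guarantees on it.

Their proof expands the kernel by a vector-valued Mercer theorem and mixes
supermartingales over an infinite Gaussian sequence. It evaluates the mixture in
finitely many coordinates and passes to the limit. This controls the noise in a
norm defined by $(V_t+\eta I)^{-1}$, where $V_t$ is the empirical covariance
operator of the features. Two operator identities and Sylvester's determinant
identity then translate the result into kernel matrices. Later proofs for a single
task shorten the probabilistic part, but they too pass through $V_t$ and back.

The statement of the theorem does not involve $V_t$, and we show that its proof
need not either. Our contributions are as follows:
\begin{itemize}
\item We replace all of the operator calculations by one identity, which is
checked by multiplying out two squares (Lemma~\ref{lem:squares}). It produces the
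estimate and its predictive covariance directly in kernel form.

\item We bound the one remaining random term using only that marginals and
independent sums of Gaussian vectors are Gaussian, together with Ville's
inequality (Lemma~\ref{lem:ratio}). This proves the concentration inequality with
a radius no larger than the original one, and without compactness of the domain or
continuity of the kernel.

\item We derive the cumulative regret bound of MT-KB with the help of a single
Schur complement.
\end{itemize}

\textbf{Related work.} Bounds of this type rest on the method of mixtures
\citep{Rob70}, developed for linear bandits by \citet{APS11} and for scalar kernels
by \citet{AY12}, \citet{CG17} and \citet{DMP18}. \citet{WWR23} simplify the Hilbert
space argument to a truncation followed by Fatou's lemma. \citet{Oli26} treats
Hilbert-valued noise by finite-rank approximation, and \citet{WJ26} extend the
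multi-task bound to Hilbert-valued outputs.

The simplest earlier proofs we know are for scalar outputs. \citet{KKMM25} read off
a confidence ellipsoid from a ratio of prior and posterior densities on a
finite-dimensional parameter space. They handle sub-Gaussian noise separately and
refer to the kernel trick for an RKHS. Closest to this paper, \citet{FR25} mix over
consistent finite-dimensional Gaussian laws, an idea of \citet{FRKP23}. They
evaluate the Gaussian integral, complete a square in the RKHS to get an ellipsoid
defined by $V_t$, solve a dual problem to get pointwise bounds, and show that two
quadratic terms in the radius cancel. Our supermartingale is theirs, written for
vectors, and for $n=1$ the improved radius in \eqref{eq:directional} is also theirs.
The gain is that the last three of these steps, with the conversions between
operators and kernel matrices that they require, reduce to
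identity~\eqref{eq:squares}.

The inequality that this identity yields is a noisy form of the classical bound of
\citet{GW59}. It is known in regression with deterministic bounded noise, with an
assumed bound in place of the realized noise energy: see \citet{HSKUD22} for scalar
outputs and \citet[Theorem 1]{LSKZ26}, who use Lagrangian duality, for vector
outputs. What we claim is therefore a shorter proof, and not the statement of
either lemma. We use none of these results without proof.

\section{Problem statement}

We work in the model of \citet{CG20}. In round $t$ the learner picks
$x_t\in\cX$ and sees $y_t=f(x_t)+\epsilon_t\in\R^n$. For some filtration
$\{\cF_t\}_{t\ge0}$, the point $x_t$ is $\cF_{t-1}$-measurable, and the noise
$\epsilon_t$ is $\cF_t$-measurable and \emph{$\sigma$-sub-Gaussian}:%
\footnote{We read \eqref{eq:subg} as a property of the conditional law of
$\epsilon_t$. Outside one null set it holds for all rational $\alpha$, and hence
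for all $\alpha$.}
\begin{equation}\label{eq:subg}
\E\big[\exp(\alpha^\top\epsilon_t)\,\big|\,\cF_{t-1}\big]
\le\exp\big(\sigma^2\norm{\alpha}_2^2/2\big)\qquad\text{for all }\alpha\in\R^n .
\end{equation}
The coordinates of $\epsilon_t$ may be dependent.

\paragraph{Regularity assumptions}
The function $f$ lies in the RKHS $\cH_\Gamma(\cX)$ of a multi-task kernel
$\Gamma:\cX\times\cX\to\R^{n\times n}$. All we use is the defining property: there
are linear maps $\Gamma_x:\R^n\to\cH_\Gamma(\cX)$ with
\begin{equation}\label{eq:rep}
\inner{f}{\Gamma_xv}=v^\top f(x),\qquad
\inner{\Gamma_xv}{\Gamma_{x'}v'}=v^\top\Gamma(x,x')v' .
\end{equation}
We take $\Gamma$ and $f$ to be measurable, as they are for a continuous kernel.
For a matrix, $\norm{\cdot}$ is the operator norm.

\paragraph{The estimate}
Let $G_t=[\Gamma(x_i,x_j)]_{i,j=1}^t$, which is positive semi-definite by
\eqref{eq:rep}. Let $G_t(x)$, $Y_t$ and $E_t$ be the vertical stacks of
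$\Gamma(x_s,x)$, $y_s$ and $\epsilon_s$ over $s\le t$. Fix $\eta>0$ and put
$H_t=G_t+\eta I_{nt}$. The ridge estimate, its predictive covariance and the
log-determinant are
\begin{gather*}
\mu_t(x)=G_t(x)^\top H_t^{-1}Y_t,\qquad
\Gamma_t(x,x)=\Gamma(x,x)-G_t(x)^\top H_t^{-1}G_t(x),\\
D_t=\log\det\big(I_{nt}+\eta^{-1}G_t\big).
\end{gather*}
At $t=0$ the stacks are empty, so $\mu_0=0$, $\Gamma_0=\Gamma$ and $D_0=0$.

\paragraph{Algorithm and performance metric}
Let $s_\lambda:\R^n\to\R$ be scalarizations that are $L_\lambda$-Lipschitz for
$\norm{\cdot}_2$. In round $t$, the algorithm MT-KB draws a fresh weight
$\lambda_t\sim P_\lambda$ and queries a maximizer $x_t$ of
\[
u_t(x)=s_{\lambda_t}(\mu_{t-1}(x))
 +L_{\lambda_t}\beta_{t-1}\norm{\Gamma_{t-1}(x,x)}^{1/2},
\]
where $\beta_{t-1}$ is a confidence radius. It suffers the regret
$r_t=\sup_x s_{\lambda_t}(f(x))-s_{\lambda_t}(f(x_t))$. The cumulative regret is
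$R_C(T)=\sum_{t\le T}\E_{\lambda_t}[r_t]$, where $\E_{\lambda_t}$ averages over
$\lambda_t\sim P_\lambda$ with the earlier rounds held fixed.

\section{Our approach}

We do not split the error into a bias part and a noise part. We follow instead the
single scalar
\[
Q_t=\eta^{-1}\norm{E_t}_2^2-Y_t^\top H_t^{-1}Y_t,\qquad Q_0=0 .
\]
Each of its two terms may grow linearly in $t$, but their difference has two useful
meanings.

\paragraph{A surplus of cost}
Suppose that explaining the data by a function $g$ and residuals $e\in\R^{nt}$
costs $\norm{g}_\Gamma^2+\eta^{-1}\norm{e}_2^2$. The ridge estimate is the cheapest
explanation, and the true one costs $\norm{f}_\Gamma^2+Q_t$ more. A small surplus
should force $f$ to be close to $\mu_t$. Lemma~\ref{lem:squares} proves this without
solving any optimization problem. As it is deterministic, it covers all $x$ at once.

\paragraph{A ratio of densities}
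The two terms of $Q_t$ are also, up to a common factor, the exponents of two
Gaussian densities, one evaluated at the noise $E_t$ and one at the outputs $Y_t$.
Their normalizing constants account for $D_t$. Lemma~\ref{lem:ratio} shows that the
ratio is a supermartingale under \eqref{eq:subg}, which covers all $t$ at once.

\section{Theoretical results}

We state the concentration inequality first and the regret bound after it. The
appendix contains the full proofs.

\begin{theorem}[Multi-task concentration]\label{thm:conc}
Suppose that $f\in\cH_\Gamma(\cX)$ and that \eqref{eq:subg} holds. Fix $\eta>0$ and
$\delta\in(0,1]$. On an event of probability at least $1-\delta$, every $t\ge0$,
$x\in\cX$ and $v\in\R^n$ satisfy
\begin{equation}\label{eq:directional}
\big(v^\top(f(x)-\mu_t(x))\big)^2\le
\Big(\norm{f}_\Gamma^2+\frac{\sigma^2}{\eta}\big(2\log(1/\delta)+D_t\big)\Big)\,
v^\top\Gamma_t(x,x)v .
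\end{equation}
In particular, on that event,
\begin{equation}\label{eq:conc}
\norm{f(x)-\mu_t(x)}_2\le
\Big(\norm{f}_\Gamma+\frac{\sigma}{\sqrt\eta}\sqrt{2\log(1/\delta)+D_t}\Big)
\norm{\Gamma_t(x,x)}^{1/2}.
\end{equation}
\end{theorem}

Inequality \eqref{eq:conc} is Theorem 1 of \citet{CG20}.

\begin{remark}
The August 2020 version of that theorem prints $\sigma/\sqrt n$, whereas its proof
and its applications have $\sigma/\sqrt\eta$. The printed factor cannot be right.
Take a one-point domain, $n=4$, $\Gamma=I_4$, $f=0$, $\eta=\sigma=1$, $\delta=1/2$
and independent random signs as noise. At $t=1$ the error is always $1$, and the
printed bound is $\sqrt{(3/4)\log2}<1$.
\end{remark}

\subsection{Regret bound}

Let $\gamma_{nT}(\Gamma,\eta)=\sup_{x_1,\ldots,x_T}D_T/2$ be the maximum
information gain.

\begin{theorem}[Regret of MT-KB]\label{thm:regret}
In the setting of Theorem~\ref{thm:conc}, suppose that $\norm{f}_\Gamma\le b$,
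$\norm{\Gamma(x,x)}\le\kappa$ for all $x$ and $L_\lambda\le L$ for all $\lambda$.
Run MT-KB with
\[
\beta_t=b+\frac{\sigma}{\sqrt\eta}\Big(2\log(1/\delta)+
\sum_{s=1}^t\log\det\big(I_n+\eta^{-1}\Gamma_{s-1}(x_s,x_s)\big)\Big)^{1/2},
\]
and put
$\bar\beta_T=b+\frac{\sigma}{\sqrt\eta}\sqrt{2(\log(1/\delta)+\gamma_{nT}(\Gamma,\eta))}$.
On an event of probability at least $1-\delta$, every $T\ge1$ satisfies
\begin{align}
\sum_{t=1}^Tr_t&\le2L\bar\beta_T
\Big((1+\kappa/\eta)\,T\sum_{t=1}^T\norm{\Gamma_t(x_t,x_t)}\Big)^{1/2},
\label{eq:regret}\\
R_C(T)&\le2L\bar\beta_T
\Big((1+\kappa/\eta)\,T\sum_{t=1}^T\E_{\lambda_t}\norm{\Gamma_t(x_t,x_t)}\Big)^{1/2}.
\label{eq:regret-avg}
\end{align}
\end{theorem}

\begin{remark}
This is Theorem 2 of \citet{CG20} in the form that its proof establishes. Their
statement prints $2\log(1/\delta)+\gamma_{nT}$ under the root, but their proof
arrives at $2(\log(1/\delta)+\gamma_{nT})$, and we claim only the latter. That proof
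obtains \eqref{eq:regret} and then averages over the weights. Since $x_t$ depends
on $\lambda_t$, we show the average on both sides of \eqref{eq:regret-avg}.
\end{remark}

\section{Concluding remarks}

The multi-task concentration inequality follows from the nonnegativity of a sum of
two squares and from Ville's inequality for a ratio of two Gaussian densities. The
RKHS enters only through \eqref{eq:rep}, and the argument is the same for every
number of tasks. We have not revisited the Nystr\"om variant MT-BKB of
\citet{CG20}, whose analysis needs a separate result on random dictionaries.

\begin{thebibliography}{99}

\bibitem[Abbasi-Yadkori(2012)]{AY12}
Y.~Abbasi-Yadkori.
\emph{Online Learning for Linearly Parametrized Control Problems}.
PhD thesis, University of Alberta, 2012.

\bibitem[Abbasi-Yadkori et~al.(2011)]{APS11}
Y.~Abbasi-Yadkori, D.~P\'al, and Cs.~Szepesv\'ari.
Improved algorithms for linear stochastic bandits. In \emph{NeurIPS}, 2011.

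\bibitem[Chowdhury and Gopalan(2017)]{CG17}
S.~R. Chowdhury and A.~Gopalan.
On kernelized multi-armed bandits. In \emph{ICML}, 2017.

\bibitem[Chowdhury and Gopalan(2020)]{CG20}
S.~R. Chowdhury and A.~Gopalan.
No-regret algorithms for multi-task Bayesian optimization.
arXiv:2008.08885, August 2020. Conference version in \emph{AISTATS}, 2021.
Theorem numbers refer to the 2020 version.

\bibitem[Durand et~al.(2018)]{DMP18}
A.~Durand, O.-A. Maillard, and J.~Pineau.
Streaming kernel regression with provably adaptive mean, variance, and
regularization. \emph{Journal of Machine Learning Research}, 19, 2018.

\bibitem[Flynn and Reeb(2025)]{FR25}
H.~Flynn and D.~Reeb.
Tighter confidence bounds for sequential kernel regression.
In \emph{AISTATS}, 2025. arXiv:2403.12732.

\bibitem[Flynn et~al.(2023)]{FRKP23}
H.~Flynn, D.~Reeb, M.~Kandemir, and J.~Peters.
Improved algorithms for stochastic linear bandits using tail bounds for martingale
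mixtures. In \emph{NeurIPS}, 2023.

\bibitem[Golomb and Weinberger(1959)]{GW59}
M.~Golomb and H.~F. Weinberger.
Optimal approximation and error bounds.
In \emph{On Numerical Approximation}. University of Wisconsin Press, 1959.

\bibitem[Hashimoto et~al.(2022)]{HSKUD22}
K.~Hashimoto, A.~Saoud, M.~Kishida, T.~Ushio, and D.~V. Dimarogonas.
Learning-based symbolic abstractions for nonlinear control systems.
\emph{Automatica}, 146, 2022.

\bibitem[Kirschner et~al.(2025)]{KKMM25}
J.~Kirschner, A.~Krause, M.~Meziu, and M.~Mutn\'y.
Confidence estimation via sequential likelihood mixing. arXiv:2502.14689, 2025.

\bibitem[Lahr et~al.(2026)]{LSKZ26}
A.~Lahr, A.~Scampicchio, J.~K\"ohler, and M.~N. Zeilinger.
Optimal uncertainty bounds for multivariate kernel regression under bounded noise:
A Gaussian process-based dual function. arXiv:2603.16481, 2026.

\bibitem[Oliveira(2026)]{Oli26}
R.~Oliveira.
Sequential operator learning under dependent data. arXiv:2608.24426, 2026.

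\bibitem[Robbins(1970)]{Rob70}
H.~Robbins.
Statistical methods related to the law of the iterated logarithm.
\emph{Annals of Mathematical Statistics}, 41, 1970.

\bibitem[Ville(1939)]{Vil39}
J.~Ville.
\emph{\'Etude critique de la notion de collectif}. Gauthier-Villars, 1939.

\bibitem[Wang and Jones(2026)]{WJ26}
W.~Wang and C.~N. Jones.
Bayesian optimization with structured measurements: A vector-valued RKHS framework.
arXiv:2605.09775, 2026.

\bibitem[Whitehouse et~al.(2023)]{WWR23}
J.~Whitehouse, Z.~S. Wu, and A.~Ramdas.
On the sublinear regret of GP-UCB. In \emph{NeurIPS}, 2023. arXiv:2307.07539.

\end{thebibliography}

\appendix
\begin{center}\Large Appendix\end{center}

\section{Multi-task concentration}

We quote one result, the inequality of \citet{Vil39}: a nonnegative supermartingale
with $M_0=1$ satisfies $\mathbb{P}[\exists t:M_t>1/\delta]\le\delta$.

\begin{lemma}[Sum of two squares]\label{lem:squares}
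For any data and all $t\ge0$, $x\in\cX$ and $v\in\R^n$,
\[
\big(v^\top(f(x)-\mu_t(x))\big)^2\le
\big(\norm{f}_\Gamma^2+Q_t\big)\;v^\top\Gamma_t(x,x)v ,
\]
and both factors on the right are nonnegative.
\end{lemma}

\begin{proof}
Put $g=f-\Gamma_xv$, $z=Y_t-G_t(x)v$ and $w=H_t^{-1}z$, and let
$w_1,\ldots,w_t\in\R^n$ be the blocks of $w$. By \eqref{eq:rep}, the function
$h=\sum_s\Gamma_{x_s}w_s$ has $\inner{g}{h}=w^\top(z-E_t)$ and
$\norm{h}_\Gamma^2=w^\top G_tw$. Hence
\begin{align}
\norm{g-h}_\Gamma^2&+\eta^{-1}\norm{E_t-\eta w}_2^2\notag\\
&=\norm{g}_\Gamma^2+\eta^{-1}\norm{E_t}_2^2-2w^\top z+w^\top H_tw\notag\\
&=\norm{g}_\Gamma^2+\eta^{-1}\norm{E_t}_2^2-z^\top H_t^{-1}z\notag\\
&=\norm{f}_\Gamma^2+Q_t-2v^\top\big(f(x)-\mu_t(x)\big)+v^\top\Gamma_t(x,x)v,
\label{eq:squares}
\end{align}
where the last step substitutes the definitions of $g$ and $z$. So
\eqref{eq:squares} is nonnegative for every $v$. Replacing $v$ by $av$ gives a
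nonnegative quadratic in $a\in\R$. Its constant and leading coefficients are
nonnegative and its discriminant is at most zero, which is the claim.
\end{proof}

\begin{lemma}[Ratio of two densities]\label{lem:ratio}
Under \eqref{eq:subg}, with probability at least $1-\delta$,
\[
Q_t\le\frac{\sigma^2}{\eta}\big(2\log(1/\delta)+D_t\big)\qquad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
If $\sigma=0$, the noise vanishes almost surely and $Q_t\le0$. Otherwise let
$\varphi$ and $p_t$ be the densities of $\cN(0,\sigma^2I_n)$ and
$\cN(0,\sigma^2H_t/\eta)$. Put $M_0=1$ and
\[
M_t=\frac{p_t(Y_t)}{\varphi(\epsilon_1)\cdots\varphi(\epsilon_t)}
   =\exp\Big(\frac{\eta Q_t}{2\sigma^2}-\frac{D_t}{2}\Big).
\]
By Ville's inequality, it suffices to show that $\E[M_t\mid\cF_{t-1}]\le M_{t-1}$.

Condition on $\cF_{t-1}$, which fixes $x_1,\ldots,x_t$ and
$\epsilon_1,\ldots,\epsilon_{t-1}$. Let $\E_Z$ denote integration over an auxiliary,
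possibly degenerate, vector $Z=(Z_1,\ldots,Z_t)\sim\cN(0,\sigma^2G_t/\eta)$. Adding
independent $\cN(0,\sigma^2I_{nt})$ noise to $Z$ gives a vector with density $p_t$,
whose first $t-1$ blocks have density $p_{t-1}$. So, with
$\ell_s=\varphi(y_s-Z_s)/\varphi(\epsilon_s)$,
\[
M_t=\E_Z[\ell_1\cdots\ell_{t-1}\ell_t],\qquad
M_{t-1}=\E_Z[\ell_1\cdots\ell_{t-1}] .
\]
For fixed $Z$, only $\ell_t$ involves $\epsilon_t$, and
\[
\ell_t=\exp\big(\alpha^\top\epsilon_t-\sigma^2\norm{\alpha}_2^2/2\big),
\qquad\text{where }\alpha=(Z_t-f(x_t))/\sigma^2 .
\]
Its mean over $\epsilon_t$ is at most $1$ by \eqref{eq:subg}. The integrand is
nonnegative, so we may exchange the two integrations, and
$\E[M_t\mid\cF_{t-1}]\le M_{t-1}$ follows.
\end{proof}

\subsection{Error of the estimate (Proof of Theorem~\ref{thm:conc})}

Inserting Lemma~\ref{lem:ratio} into Lemma~\ref{lem:squares} gives
\eqref{eq:directional}. For \eqref{eq:conc}, maximize over unit vectors $v$, take
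square roots and use $\sqrt{a+a'}\le\sqrt a+\sqrt{a'}$. \qed

\section{Regret analysis of MT-KB}

Write $A_t=\Gamma_{t-1}(x_t,x_t)$. Lemma~\ref{lem:squares} and the definition of
$\Gamma_{t-1}$ give $0\preceq A_t\preceq\Gamma(x_t,x_t)$, so $\norm{A_t}\le\kappa$.

\begin{lemma}[Effect of one query]\label{lem:step}
For every $t\ge1$,
\[
D_t=D_{t-1}+\log\det\big(I_n+\eta^{-1}A_t\big),\qquad
A_t=\big(I_n+\eta^{-1}A_t\big)\,\Gamma_t(x_t,x_t).
\]
\end{lemma}

\begin{proof}
The Schur complement of $H_{t-1}$ in $H_t$ is $A_t+\eta I_n$. Hence
$\det H_t=\det H_{t-1}\det(A_t+\eta I_n)$, which is the first claim. Also
$J^\top H_t^{-1}J=(A_t+\eta I_n)^{-1}$, where $J$ consists of the last $n$ columns
of $I_{nt}$. Since $G_t(x_t)=G_tJ$ and $G_t=H_t-\eta I_{nt}$,
\begin{align*}
\Gamma_t(x_t,x_t)&=J^\top\big(G_t-G_tH_t^{-1}G_t\big)J\\
&=J^\top\big(\eta I_{nt}-\eta^2H_t^{-1}\big)J=\eta I_n-\eta^2(A_t+\eta I_n)^{-1}.
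\end{align*}
Multiplying by $I_n+\eta^{-1}A_t$ gives the second claim.
\end{proof}

\subsection{Summing the regret (Proof of Theorem~\ref{thm:regret})}

By Lemma~\ref{lem:step}, we have
$\beta_t=b+\frac{\sigma}{\sqrt\eta}\sqrt{2\log(1/\delta)+D_t}\le\bar\beta_T$ for
$t\le T$, and $\norm{A_t}\le(1+\kappa/\eta)\norm{\Gamma_t(x_t,x_t)}$. On the event
of Theorem~\ref{thm:conc}, the Lipschitz property and the choice of $x_t$ give, for
every $x$,
\[
s_{\lambda_t}(f(x))\le u_t(x)\le u_t(x_t)
\le s_{\lambda_t}(f(x_t))+2L\beta_{t-1}\norm{A_t}^{1/2}.
\]
Therefore
\begin{equation}\label{eq:round}
r_t\le2L\beta_{t-1}\big((1+\kappa/\eta)\norm{\Gamma_t(x_t,x_t)}\big)^{1/2}.
\end{equation}
Summing over $t\le T$ and applying the Cauchy--Schwarz inequality proves
\eqref{eq:regret}.

To obtain \eqref{eq:round} we used \eqref{eq:conc} only at time $t-1$. Neither that
bound nor $\beta_{t-1}$ involves $\lambda_t$. So, on the same event,
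\eqref{eq:round} holds for every value of $\lambda_t$ and the query it leads to.
Applying $\E_{\lambda_t}$ and Jensen's inequality before summing proves
\eqref{eq:regret-avg}. \qed

\end{document}
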